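# A Short Proof of the Wealth-Regret Bound for Sim-to-Real Betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an operator certifies the mean performance of a robot by betting on real trials, with stakes suggested by a bank of simulators. Chen and Weng bounded the expected log wealth that this operator loses to an oracle who knows the true mean and variance. Their proof handles the two moments separately. This paper treats them as one complex number, the mean plus $i$ times the standard deviation. The stake becomes the real part of a reciprocal, and the excess Gaussian loss becomes a scaled squared distance plus a nonnegative remainder. This has three consequences: (i) Two algebraic identities replace the derivative estimates and the two-case integral estimate of the original proof. (ii) The expected wealth-regret theorem follows for every bank, learning rate and round. (iii) Its leading constant strictly decreases.

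**Notation:** Write $\mathbb Z_K=\{1,\dots,K\}$. For a complex number $z$, $\operatorname{Re}z$ is its real part and $|z|$ its modulus. $\mathcal N(y;m,v)$ is the Gaussian density with mean $m$ and variance $v$.

## I. Introduction

Suppose a robot can be tested only a few times, while simulated trials cost almost nothing. A *performance certificate* is an interval that contains the robot's mean score with prescribed confidence. Simulators can narrow it by advising how to bet against false values of that mean. Analyzing the advice means connecting *how a simulator is scored*, by a Gaussian likelihood, with *how it is used*, through a rational function of its moments. **This paper shows that one distance in the complex plane makes the connection.**

To be precise, let the real scores $y_1,y_2,\dots\in[0,1]$ be i.i.d., with

$$\mu^*=\mathbb E[y_1],\qquad \sigma^2=\mathbb E[(y_1-\mu^*)^2]>0.$$

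### A. Betting Certificate (without "Simulators")

A gambler who places predictable stakes $\lambda_\tau(\mu)$ against a candidate mean $\mu\in[0,1]$ has wealth

$$M_t(\mu)=\prod_{\tau=1}^t\big[1+\lambda_\tau(\mu)(y_\tau-\mu)\big].\tag{1}$$

Fix $\kappa\in(0,1]$ and $\delta\in(0,1]$. Given a mean $m$ and a variance $v$, the usual approximation to Kelly's rule [1] stakes

$$\Lambda(m,v;\mu)=\operatorname{clip}_\delta\left\{\frac{\kappa(m-\mu)}{v+(m-\mu)^2}\right\}.\tag{2}$$

Here $\operatorname{clip}_\delta$ is the projection onto $\big[-\frac{1-\delta}{1-\mu},\frac{1-\delta}{\mu}\big]$, and an endpoint with zero denominator is read as infinite. This projection is 1-Lipschitz, and it keeps every factor in (1) at least $\delta$.

Waudby-Smith and Ramdas [2] use stakes of this form with running empirical moments. The *ideal Kelly* oracle uses $\lambda^*(\mu)=\Lambda(\mu^*,\sigma^2;\mu)$, and its wealth is denoted by $M_t^*(\mu)$.

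### B. Betting Certificate (with "Simulators")

Mahboob, Chen and Weng [3] take the moments from a weighted bank of simulators and obtain a point estimate. Chen and Weng [4] insert the same moments into (2) and obtain a certificate. Neither work bounds the regret of these bets. Kilian et al. [5] relate wealth growth to the Wasserstein accuracy of a predictive distribution, but that distribution is updated on the real data.

The regret bound for a bank is Theorem 1 of Chen and Weng [6], and theirs is the only earlier proof we know. It starts with a four-step stability lemma, which differentiates (2) in each moment, maximizes the slopes, moves one moment at a time and recombines the errors. Four more steps bound the excess Gaussian loss, convert it into moment error by a two-case integral estimate, and apply the lemma. Much of this work comes from using the variance as a coordinate, which suggests looking for a better one.

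## II. Main Method

The proof uses three facts.

(i) The unclipped stake is $\kappa$ times the real part of $1/(m+i\sqrt v-\mu)$, so two stakes are compared by subtracting two fractions. Writing location and scale as one complex number is an old device, used for example by McCullagh [7] for the Cauchy family. We have not seen it applied to (2).

(ii) The excess Gaussian loss controls the squared distance between these complex numbers. This is Talagrand's transport inequality [8] for two univariate Gaussians, a case that we verify in one line.

(iii) Exponential weights keep the average excess loss small. For this we use the classical potential argument [9, Theorem 2.2], as does [6], and write it out in full.

**All proofs are in the Supplementary Material. No result of [6] is assumed.**

### A. The sim-to-real betting algorithm

The bank consists of $K$ pairs $(\mu_k,\sigma_k^2)$ with $\mu_k\in[0,1]$ and $\sigma_k>0$. Fix a learning rate $\eta>0$ and set $L_0^k=0$.

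**Algorithm 1** ([4], [6]). At each round $\tau=1,2,\dots$:

1. Form the trust weights and the weighted moments
$$\pi_\tau^k=\frac{e^{\eta L_{\tau-1}^k}}{\sum_j e^{\eta L_{\tau-1}^j}},\qquad m_\tau=\sum_k\pi_\tau^k\mu_k,\qquad v_\tau=\sum_k\pi_\tau^k\sigma_k^2.$$
2. Stake $\lambda_\tau(\mu)=\Lambda(m_\tau,v_\tau;\mu)$, observe $y_\tau$, and update (1).
3. Set $L_\tau^k=L_{\tau-1}^k+g_\tau^k$, where $g_\tau^k=\log\mathcal N(y_\tau;\mu_k,\sigma_k^2)$.
4. Report the closed interval hull $\mathcal C_\tau$ of $\{\mu:\max_{s\le\tau}M_s(\mu)<1/\alpha\}$, where $1-\alpha$ is the confidence level.

### B. The coverage guarantee

As observed in [4], [6], $M_t(\mu^*)$ is a nonnegative martingale starting at 1. Ville's inequality [10] therefore gives $\mathbb P(\mu^*\in\mathcal C_t\text{ for all }t)\ge1-\alpha$ for any bank. The bank affects only how quickly false candidates are excluded.

### C. The tightness guarantee

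#### 1) Defining the wealth regret

The one-round regret and the worst-candidate positive regret are

$$\ell_\tau(\mu)=\log\frac{1+\lambda^*(\mu)(y_\tau-\mu)}{1+\lambda_\tau(\mu)(y_\tau-\mu)},\qquad \overline{\mathcal R}_t=\sup_{\mu\in[0,1]}\max\Big\{\sum_{\tau=1}^t\ell_\tau(\mu),\,0\Big\}.$$

The sum equals $\log M_t^*(\mu)-\log M_t(\mu)$. It is continuous in $\mu$, so $\overline{\mathcal R}_t$ is measurable. Restricting the candidates to a subset of $[0,1]$, as [6] allows, can only decrease the regret.

#### 2) The bound for a general bank

Let $v_{\min}$ and $v_{\max}$ be the least and greatest of $\sigma^2,\sigma_1^2,\dots,\sigma_K^2$. The constants of [6] are

$$a_m=\frac{\kappa}{\delta v_{\min}},\qquad a_v=\frac{9\kappa}{16\sqrt3\,\delta v_{\min}^{3/2}},\qquad c_{\rm stab}=\sqrt{a_m^2+a_v^2},$$

$$c_{\rm mom}=2v_{\max}+4v_{\max}^2,\qquad b_{\rm score}=\frac12\log\frac{v_{\max}}{v_{\min}}+\frac1{2v_{\min}}.$$

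The excess Gaussian loss of simulator $k$ is

$$d_k=\frac12\left[\log\frac{\sigma_k^2}{\sigma^2}+\frac{\sigma^2+(\mu_k-\mu^*)^2}{\sigma_k^2}-1\right].$$

Put $\epsilon_K=\min_kd_k$ and $\bar d_\tau=\sum_k\pi_\tau^kd_k$. The following lemma passes from this loss to the regret within a single round.

**Lemma 1** [Loss-to-wealth comparison]. *Let $z_\tau=m_\tau+i\sqrt{v_\tau}$ and $z^*=\mu^*+i\sigma$. On every sample path, for all $\tau$ and all $\mu\in[0,1]$,*

$$\ell_\tau(\mu)\ \le\ a_m|z_\tau-z^*|\ \le\ a_m\sqrt{2v_{\max}\,\bar d_\tau}.\tag{3}$$

The right side does not depend on the candidate, so it remains only to average $\bar d_\tau$ over the rounds.

**Theorem 1** [Expected wealth regret]. *For every bank, every $\eta>0$ and every $t\ge1$, let*

$$B_t=\epsilon_K+\frac{\log K}{\eta t}+\frac{\eta b_{\rm score}^2}{8}.$$

*Then Algorithm 1 satisfies*

$$\frac{\mathbb E[\overline{\mathcal R}_t]}{t}\ \le\ a_m\sqrt{2v_{\max}B_t}\ \le\ c_{\rm stab}\sqrt{c_{\rm mom}B_t}.\tag{4}$$

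The outer inequality is exactly Theorem 1 of [6]. The middle bound shows that both charges for variance error, $a_v$ and $4v_{\max}^2$, can be dropped.

**Remark 1** [A scale-free constant]. One more observation, which Theorem 1 does not need, gives

$$\frac{\mathbb E[\overline{\mathcal R}_t]}{t}\le\frac{2\kappa}{\delta}\sqrt{\frac{v_{\max}}{v_{\min}}\,B_t}.\tag{5}$$

This is smaller again, since $v_{\min}\le\sigma^2\le1/4$. The factor multiplying $\sqrt{B_t}$ now depends on the variances only through a ratio.

#### 3) The bound for a separated bank

Chen and Weng also give a companion bound for banks in which one simulator stands out [6, Theorem 2]. We include it for completeness. Its proof keeps their trust-decay argument and changes only the stake comparison.

**Theorem 2** [Expected wealth regret under separation]. *Let $K\ge2$, $k'\in\mathbb Z_K$ and $0<\rho<1$. Suppose $\mathbb E[e^{\eta(g_1^k-g_1^{k'})}]\le\rho$ for all $k\ne k'$. Put*

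$$h_m=|\mu_{k'}-\mu^*|,\quad h_v=|\sigma_{k'}^2-\sigma^2|,\quad D_m=\max_k|\mu_k-\mu_{k'}|,\quad D_v=\max_k|\sigma_k^2-\sigma_{k'}^2|.$$

*Then*

$$\frac{\mathbb E[\overline{\mathcal R}_t]}{t}\le a_m\Big(h_m+D_m\frac{S_t}{t}\Big)+a_v\Big(h_v+D_v\frac{S_t}{t}\Big),\tag{6}$$

*where*

$$S_t=\sum_{\tau=1}^t\min\{1,(K-1)\rho^{\tau-1}\}\le\Big\lceil\frac{\log(K-1)}{-\log\rho}\Big\rceil+\frac1{1-\rho}.$$

## III. Numerical Comparison

The algorithm is unchanged, so we report no new robot tests. The table evaluates the factor multiplying $(\kappa/\delta)\sqrt{B_t}$ in each bound, for $v_{\max}=0.25$.

| $v_{\min}$ | Theorem 1 of [6] | Middle bound in (4) | Bound (5) |
|---|---|---|---|
| $0.1$ | $12.4$ | $7.07$ | $3.16$ |
| $0.01$ | $294$ | $70.7$ | $10.0$ |

In general, the ratio of the two bounds in (4) is $\sqrt{(1+2v_{\max})\big(1+\frac{27}{256v_{\min}}\big)}$.

## IV. Future Work

Lemma 1 holds for arbitrary probability weights on the bank. It can therefore be paired with other trust updates, and a natural question is which update makes the average of $\bar d_\tau$ smallest when real trials are few.

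## References

[1] J. L. Kelly, "A new interpretation of information rate," *Bell System Technical Journal*, vol. 35, pp. 917–926, 1956.

[2] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *Journal of the Royal Statistical Society, Series B*, vol. 86, pp. 1–27, 2024.

[3] Z. Mahboob, Y. Chen and B. Weng, "Betting for sim-to-real performance evaluation," arXiv:2604.24018, 2026.

[4] Y. Chen and B. Weng, "Sim-to-real betting on the e-process: Bringing 'simulators' to anytime-valid confidence sequences," arXiv:2606.24038, 2026.

[5] V. Kilian et al., "Asymptotically log-optimal Bayes-assisted confidence sequences for bounded means," preprint, 2026.

[6] Y. Chen and B. Weng, "Betting for sim-to-real performance certificates," arXiv:2608.21572, 2026.

[7] P. McCullagh, "Möbius transformation and Cauchy parameter estimation," *Annals of Statistics*, vol. 24, pp. 787–808, 1996.

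[8] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, pp. 587–600, 1996.

[9] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[10] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

---

# Supplementary Material

## V. Proofs

Sections V-A and V-B form the whole proof of Theorem 1. Besides Jensen's inequality, they use only Hoeffding's lemma [11]: if a random variable $X$ takes values in an interval of length $b$, then $\frac1\eta\log\mathbb E[e^{\eta X}]\le\mathbb E[X]+\eta b^2/8$ for every $\eta>0$.

### A. Proof of Lemma 1

**Step 1: subtract two reciprocals.** Fix $\mu$ and omit it from the stakes. Since $\log u\le u-1$, $|y_\tau-\mu|\le1$, and each wealth factor is at least $\delta$,

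$$\ell_\tau(\mu)\le\frac{(\lambda^*-\lambda_\tau)(y_\tau-\mu)}{1+\lambda_\tau(y_\tau-\mu)}\le\frac{|\lambda^*-\lambda_\tau|}{\delta}.\tag{7}$$

For $z=m+i\sqrt v$ we have $\frac{m-\mu}{v+(m-\mu)^2}=\operatorname{Re}\frac1{z-\mu}$ and $|z-\mu|\ge\sqrt v$. Both $\operatorname{Re}$ and $\operatorname{clip}_\delta$ are 1-Lipschitz, and $v_\tau,\sigma^2\ge v_{\min}$. Hence

$$|\lambda^*-\lambda_\tau|\le\kappa\left|\frac1{z^*-\mu}-\frac1{z_\tau-\mu}\right|=\frac{\kappa\,|z_\tau-z^*|}{|z^*-\mu|\,|z_\tau-\mu|}\le\frac{\kappa\,|z_\tau-z^*|}{v_{\min}}.\tag{8}$$

This proves the first inequality in (3).

**Step 2: complete a square.** The definition of $d_k$ can be rewritten as

$$d_k=\frac{(\mu_k-\mu^*)^2+(\sigma_k-\sigma)^2}{2\sigma_k^2}+\Big(\frac\sigma{\sigma_k}-1-\log\frac\sigma{\sigma_k}\Big).$$

The last term is nonnegative, again because $\log u\le u-1$. The function $(m-\mu^*)^2+(\sqrt v-\sigma)^2$ is convex in $(m,v)$, since $(\sqrt v-\sigma)^2=v-2\sigma\sqrt v+\sigma^2$. Therefore

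$$|z_\tau-z^*|^2\le\sum_k\pi_\tau^k\big[(\mu_k-\mu^*)^2+(\sigma_k-\sigma)^2\big]\le2v_{\max}\,\bar d_\tau.\qquad\blacksquare$$

### B. Proof of Theorem 1

**Step 1: telescope the potential.** Let $\Phi_\tau=\frac1\eta\log\sum_ke^{\eta L_\tau^k}$. Since $|y_\tau-\mu_k|\le1$, the $K$ scores

$$g_\tau^k=-\frac12\log(2\pi\sigma_k^2)-\frac{(y_\tau-\mu_k)^2}{2\sigma_k^2}$$

lie in an interval of length $b_{\rm score}$. Hoeffding's lemma, with the data fixed and $k$ drawn from $\pi_\tau$, gives

$$\Phi_\tau-\Phi_{\tau-1}=\frac1\eta\log\sum_k\pi_\tau^ke^{\eta g_\tau^k}\le\sum_k\pi_\tau^kg_\tau^k+\frac{\eta b_{\rm score}^2}{8}.\tag{9}$$

The weights $\pi_\tau$ are independent of $y_\tau$, and $\mathbb E[g_\tau^k]=-H-d_k$ with $H=\frac12\log(2\pi e\sigma^2)$. Also, $\Phi_0=(\log K)/\eta$ and $\Phi_t\ge L_t^k$ for every $k$, in particular for a fixed $k$ with $d_k=\epsilon_K$. Summing (9) and taking expectations yields

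$$-t(H+\epsilon_K)-\frac{\log K}{\eta}\ \le\ \mathbb E[\Phi_t-\Phi_0]\ \le\ -tH-\sum_{\tau=1}^t\mathbb E[\bar d_\tau]+\frac{t\eta b_{\rm score}^2}{8}.$$

Equivalently,

$$\frac1t\sum_{\tau=1}^t\mathbb E[\bar d_\tau]\le B_t.\tag{10}$$

**Step 2: average Lemma 1.** The bound in (3) is nonnegative and free of $\mu$, so its sum over the rounds bounds $\overline{\mathcal R}_t$. By concavity of the square root and (10),

$$\frac{\mathbb E[\overline{\mathcal R}_t]}{t}\le\frac{a_m}{t}\sum_{\tau=1}^t\mathbb E\sqrt{2v_{\max}\,\bar d_\tau}\le a_m\sqrt{2v_{\max}B_t}.$$

Finally, $a_m\le c_{\rm stab}$ and $2v_{\max}\le c_{\rm mom}$. $\blacksquare$

### C. Proof of Remark 1

The triangle with vertices $y_\tau$, $\mu$ and $z^*$ has base $|y_\tau-\mu|$ and height $\sigma$. Twice its area is at most the product of the other two sides, so

$$\sigma|y_\tau-\mu|\le|z^*-y_\tau|\,|z^*-\mu|.$$

Keep the factor $|y_\tau-\mu|$ in (7) and the factor $|z^*-\mu|$ in (8). The proof of Lemma 1 then gives

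$$\ell_\tau(\mu)\le\frac\kappa\delta\cdot\frac{|z^*-y_\tau|}{\sigma}\sqrt{\frac{2v_{\max}}{v_{\min}}\,\bar d_\tau}.$$

The right side is again nonnegative and free of $\mu$, and $\mathbb E|z^*-y_\tau|^2=2\sigma^2$. Cauchy–Schwarz for the average $\frac1t\sum_\tau\mathbb E[\cdot]$, together with (10), proves (5). $\blacksquare$

### D. Proof of Theorem 2

**Step 1: compare the stakes.** By the calculation in (8), replacing $m_\tau$ with $\mu^*$ moves the stake by at most $\kappa|m_\tau-\mu^*|/v_{\min}$. Put $x=|\mu^*-\mu|$. Next replacing $v_\tau$ with $\sigma^2$ moves it by at most

$$\frac{\kappa x|v_\tau-\sigma^2|}{(v_\tau+x^2)(\sigma^2+x^2)}\le\frac{\kappa x|v_\tau-\sigma^2|}{(v_{\min}+x^2)^2}\le\delta a_v|v_\tau-\sigma^2|.$$

The last inequality uses $(v_{\min}+x^2)^2\ge16x(v_{\min}/3)^{3/2}$, which is the AM–GM inequality for $x^2$ and three copies of $v_{\min}/3$.

Let $q_\tau=1-\pi_\tau^{k'}$. The triangle inequality gives $|m_\tau-\mu^*|\le h_m+D_mq_\tau$ and $|v_\tau-\sigma^2|\le h_v+D_vq_\tau$. By (7),

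$$\ell_\tau(\mu)\le a_m(h_m+D_mq_\tau)+a_v(h_v+D_vq_\tau).\tag{11}$$

**Step 2: sum the competitors' trust.** For $k\ne k'$,

$$\pi_\tau^k\le\frac{\pi_\tau^k}{\pi_\tau^{k'}}=\prod_{s<\tau}e^{\eta(g_s^k-g_s^{k'})}.$$

The factors are independent and have mean at most $\rho$, so $\mathbb E[q_\tau]\le\min\{1,(K-1)\rho^{\tau-1}\}$. Summing (11) and taking expectations proves (6).

To bound $S_t$, let $n=\lceil\log(K-1)/(-\log\rho)\rceil$. The terms with $\tau\le n$ total at most $n$. The others total at most $(K-1)\rho^n/(1-\rho)\le1/(1-\rho)$. $\blacksquare$
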